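# Lassoing Eigenvalues without a Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood estimate of the eigenvalues of a covariance matrix maximizes the joint density of the sample eigenvalues. It has no penalty and no tuning constant, and its objective function is analytic. We show that it nevertheless partitions the eigenvalues into a few groups of exactly equal values. When the dimension $q$ is proportional to the sample size, the number of groups is at most a power of $\log q$, even if the population eigenvalues are all distinct. All but a vanishing fraction of the eigenvalues fall into $O(\log q)$ groups, and this order cannot be improved. The estimate is also shown to be consistent.

## 1. Introduction and Motivation

The roots of a sample covariance matrix are more dispersed than the population roots, and many estimators pull them together. Tyler and Yi (2018) asked for an estimator that also makes some roots equal, and so selects a multi-spiked model. Their *elasso* does this with a nonsmooth penalty, at the price of choosing $q$ weights and a tuning constant. Among the older shrinkage methods they list is marginal likelihood (James, 1966; Muirhead, 1982), in which the eigenvectors are integrated out.

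We show that in high dimensions marginal likelihood is already a lasso. Suppose, for instance, that the population roots are equally spaced on $[1,2]$ and that $q/n\to\nu\in(0,1)$. The $q$ population roots are distinct, and so are the $q$ sample roots. Yet, with probability tending to one, every maximizer of the marginal likelihood has at most $(\log q)^C$ distinct roots, and the number near $[1,2]$ is of exact order $\log q$. Its average absolute error is $O(1/\log q)$.

The classical theory of this estimate rests on expansions for fixed $q$ and distinct roots (Anderson, 1965; Muirhead, 1982). In high dimensions, Onatski, Moreira and Hallin (2013) analyze the likelihood for a single spike, and Banerjee and Monni (2017) derive an estimator from an approximate likelihood. Consistent estimates of a general spectrum have been obtained by inverting the Marčenko–Pastur equation or by matching moments (El Karoui, 2008; Ledoit and Wolf, 2015; Kong and Valiant, 2017). Ties have been obtained by penalization (see also Szwagier, Olikier and Pennec, 2025). To our knowledge, neither grouping nor consistency has been proved for the exact maximizer in high dimensions.

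The closest result is due to Polyanskiy and Wu (2020). They show that the nonparametric maximum likelihood estimate of a sub-Gaussian mixing distribution, in a normal location mixture, has logarithmically many atoms. From them we take the idea of counting the zeros of an analytic gradient. Their problem is concave in the mixing distribution and has an explicit gradient (Lindsay, 1983). Neither feature is available here.

Section 2 defines the estimate and shows that its values are zeros of one polynomial. The main results are stated in section 3, and section 4 explains the argument. Section 5 has some concluding remarks. All proofs are in the appendix.

## 2. The marginal likelihood

Let $X$ be an $n\times q$ matrix, $q<n$, with independent $N_q(0,\Sigma_o)$ rows $x_\alpha^{\mathrm T}$. If the mean is estimated, $n$ should be read as the degrees of freedom. Let $d_1\ge\dots\ge d_q$ be the roots of $S_n=X^{\mathrm T}X/n$, and $\lambda^o_1\ge\dots\ge\lambda^o_q$ those of $\Sigma_o$. Write $\varphi_\Sigma$ for the density of $X$ under covariance $\Sigma$, and $dQ$ for the Haar probability on $\mathcal O(q)$. The marginal likelihood is

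$$L(\Sigma)=\int\varphi_\Sigma(XQ)\,dQ\ \propto\ \det(\Sigma)^{-n/2}\int \exp\{-\tfrac n2\operatorname{tr}(\Sigma^{-1}Q^{\mathrm T}S_nQ)\}\,dQ .$$

Up to a factor free of $\Sigma$, this is the joint density of the sample roots. It depends on $\Sigma$ only through its vector of roots $\lambda$, and we also write $L(\lambda)$. Let $L^*=\sup_{\Sigma>0}L(\Sigma)$. A *marginal likelihood estimate* is any $\widehat\lambda_1\ge\dots\ge\widehat\lambda_q$ with $L(\widehat\lambda)=L^*$.

Let $\partial_{ij}$ denote differentiation in $\Sigma$ along $e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$.

**Lemma 2.1.** *If $d_q>0$, a marginal likelihood estimate exists, and all its coordinates lie in $[d_q,d_1]$. If the roots of $\Sigma$ lie in $[1/M,M]$, then for $k\ge1$*
$$|\partial_{i_1j_1}\cdots\partial_{i_kj_k}L(\Sigma)|\le (C_Mk\sqrt n)^kL^*.$$

A smooth symmetric function can produce ties. For $q=2$ and $\lambda_{1,2}^{-1}=\theta(1\mp u)$,
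$$L\propto\theta^n(1-u^2)^{n/2}e^{-n\theta(d_1+d_2)/2}\,I_0\{n\theta u(d_1-d_2)/2\},$$
with $I_0$ the modified Bessel function. This has a local maximum at $u=0$ whenever $(d_1-d_2)/(d_1+d_2)<\sqrt{2/n}$. That pairwise effect acts only at distances of order $n^{-1/2}$. The grouping found below is much stronger.

For a polynomial $\psi$ and a list of indices $i=(i_1,\dots,i_k)$, let $\psi[i]$ be the divided difference of $\psi$ at $\lambda_{i_1},\dots,\lambda_{i_k}$. At coinciding nodes it is defined by continuity.

**Lemma 2.2.** *Let $F$ be a smooth orthogonally invariant function of $\Sigma$. At each $\Sigma=\operatorname{diag}(\lambda)$ there is a polynomial $\psi$ of degree less than $q$ such that, for all distinct indices $i_1,\dots,i_k$,*
$$\tfrac12\,\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_ki_1}F=\psi[i].\tag{1}$$
*In particular, $\partial F/\partial\lambda_j=\psi(\lambda_j)$ for every $j$.*

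For $F=L/L(\lambda)$ we call $\psi$ the *score polynomial* at $\lambda$. Every $\widehat\lambda_j$ is a zero of the score polynomial at $\widehat\lambda$.

## 3. Grouping in increasing dimensions

### 3.1 The number of groups

Throughout, $q/n\to\nu\in(0,1)$, and the population roots stay in a fixed compact subset of $(0,\infty)$. When their empirical distribution converges to $H$, put
$$\rho(w)=\nu\int\frac{x^2}{|w-x|^2}\,dH(x)\in(0,\infty],\qquad \Omega=\{w\in\mathbb C:\rho(w)>1\}.$$
The real points of the open set $\Omega$ are the subcritical values: one added population root there does not separate from the sample spectrum (Silverstein and Choi, 1995; Bai and Yao, 2012).

**Condition R.** The empirical distribution of the population roots converges to $H$. A fixed compact set $\mathcal K\subset\Omega\cap\mathbb R$ contains all but a bounded number of these roots. Finally, $\rho'(t)\ne0$ at every real $t$ with $\rho(t)=1$.

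Suppose $H$ consists of finitely many atoms, or has a density bounded below on a support consisting of finitely many intervals. Then $\rho=\infty$ on the support, which can serve as $\mathcal K$ if it contains all but boundedly many roots. Those roots may be spikes of any bounded size. The last requirement excludes only the finitely many $\nu$ at which two clusters of sample roots just touch.

**Theorem 3.1.** *Assume Condition R, and let $\mathcal C\subset\Omega\cap\mathbb R$ be compact. There is a constant $C$ such that, with probability tending to one, every marginal likelihood estimate has*

*a) at most $(\log q)^C$ distinct values in all, and*

*b) at most $C\log q$ distinct values in $\mathcal C$.*

The maximization is over all positive definite matrices, and the ties are exact equalities.

### 3.2 Accuracy

**Theorem 3.2.** *Each of the following holds for every marginal likelihood estimate, with probability tending to one and for suitable constants $c,C>0$.*

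*a) Without Condition R, $q^{-1}\sum_j|\widehat\lambda_j-\lambda^o_j|\le C/\log q$.*

*b) Under Condition R, any fixed neighbourhood of $\mathcal K$ contains all but $q^{1-c}$ of the $\widehat\lambda_j$.*

*c) Under Condition R, $|\sum_jf(\widehat\lambda_j)-\sum_jf(\lambda^o_j)|\le(\log q)^C$ for any fixed polynomial $f$.*

Part (a) shows that the order in Theorem 3.1(b) is sharp. Part (c) shows that the estimate adapts to multi-spiked models.

**Corollary 3.1.** *Under Condition R, the following hold with probability tending to one.*

*a) If $\lambda_j^o-\lambda_{j+1}^o\ge c/q$ for all $j$, and $\mathcal C\subset\Omega\cap\mathbb R$ is a compact neighbourhood of $\mathcal K$, then the number of distinct values of $\widehat\lambda$ in $\mathcal C$ lies between two positive multiples of $\log q$.*

*b) If $\mathcal K$ is finite, then $\sum_j(\widehat\lambda_j-\lambda_j^o)^2\le(\log q)^C$.*

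For the sample roots, the sum in (b) is of order $q$.

## 4. How the grouping arises

The score polynomial may have degree $q-1$. By (1), however, its divided differences are conditional expectations of Gaussian polynomials indexed by cycles. We average Newton's interpolation formula over random nodes. This shows that inside $\Omega$ the values and divided differences of the score are reproduced, with negligible error, by analytic functions of size at most $n^2$. If there are too many zeros, these functions are negligible on a component of $\Omega$.

A negligible score would force an unbiased estimate of $\operatorname{tr}g(\Sigma)$ to be much smaller than its standard deviation. Here $g$ is a polynomial that is bounded on the possible real roots and very large at a nonreal point of that component. A central limit theorem shows that this event has vanishing probability.

These bounds hold at a fixed $\lambda$, whereas $\widehat\lambda$ is random. We therefore merge coordinates of $\widehat\lambda$ while preserving power sums. The likelihood and the relevant divided differences barely change, and the path ends in a set small enough for a union bound.

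Several devices are borrowed. The merging is a constructive form of the degree principle for symmetric polynomials (Timofte, 2003). The change of measure is that of Acharya et al. (2017), and the unbiased estimates are the cycle statistics of Kong and Valiant (2017). Banerjee and Ma (2018) use cycles to describe likelihood ratios in spiked models. Our count of Wick pairings follows the reduction to diagrams in Feldheim and Sodin (2010).

## 5. Concluding remarks

The grouping reflects the limited resolution of the sample roots, and it occurs whether or not the population has multiple roots. So a tie in $\widehat\lambda$ is not by itself evidence of a tie in $\lambda^o$, and we do not claim exact recovery of a true partition.

The exponent in Theorem 3.1(a) has not been optimized. It comes from estimated roots near or beyond the endpoints of $\Omega\cap\mathbb R$, and we do not know whether the total number of groups is $O(\log q)$. Computation of the global maximizer, non-normal sampling and the case $q\ge n$ are not treated here.

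## Appendix: Proofs and some technical details

### Proofs for section 2

*Proof of Lemma 2.1.* The likelihood is at most a constant times $\prod_j\lambda_j^{-n/2}e^{-nd_q/(2\lambda_j)}$, so the maximum is attained. The likelihood equation says that $\widehat\Sigma$ is a weighted average of the matrices $Q^{\mathrm T}S_nQ$. Hence its roots lie in $[d_q,d_1]$.

Let $B$ be complex symmetric with $\|B\|_F\le c_Mn^{-1/2}$, and write $(\Sigma+B)^{-1}=\Theta+\mathrm i\Xi$ with $\Theta,\Xi$ real. For small $c_M$ we have $\Theta>0$ and
$$|L(\Sigma+B)|\le L(\Theta^{-1})\,|\det(I+\mathrm i\Theta^{-1}\Xi)|^{n/2}\le L^*\exp\{n\|\Theta^{-1/2}\Xi\Theta^{-1/2}\|_F^2/4\}\le2L^*.$$
Apply Cauchy's estimate in $k$ variables, each with radius $c_M/(2k\sqrt n)$. ∎

*Proof of Lemma 2.2.* First let the $\lambda_j$ be distinct. We show that the left side of (1) equals
$$\sum_{l=1}^k\frac{\partial F/\partial\lambda_{i_l}}{\prod_{h\ne l}(\lambda_{i_l}-\lambda_{i_h})}.$$
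This is immediate for $k=1$. For $k=2$, an off-diagonal entry $t$ moves $\lambda_{i_1}$ by $t^2/(\lambda_{i_1}-\lambda_{i_2})+O(t^4)$, and $\lambda_{i_2}$ by the opposite amount.

For $k\ge3$, place $t_1,\dots,t_k$ on the edges of the cycle. Modulo $t_1^2,\dots,t_k^2$, the characteristic polynomial of the affected block is $\prod_l(x-\lambda_{i_l})-2t_1\cdots t_k$. So $\lambda_{i_l}$ moves by $2t_1\cdots t_k/\prod_{h\ne l}(\lambda_{i_l}-\lambda_{i_h})$, which gives the formula.

Thus (1) holds for the polynomial interpolating the partial derivatives. Its Newton coefficients are the left sides of (1) for $i=(1,\dots,k)$. These are continuous in $\lambda$, so both the polynomial and (1) extend to multiple roots. ∎

### Technical details for section 3

**Notation.** Put $\ell=\log n$. The constants $c,C>0$ may change from line to line, and inequalities are for large $n$. *Polylogarithmic* means at most $\ell^C$.

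Fix $\mathcal I=[1/M,M]$ containing the population roots and, with probability tending to one, the sample roots. On the latter event it also contains the $\widehat\lambda_j$. Under Condition R, take its interior to contain $\overline\Omega\cap\mathbb R$. This is possible because $\rho\le\nu<1$ on $(-\infty,0]$.

A constant $A\ge2$ and an integer $0\le K\le\ell^A$ will be chosen later. Set
$$\delta=\ell^{-2},\qquad\varepsilon=\exp(-\ell^{A+2}),\qquad m=\lceil\ell^{A+5}\rceil .$$
Then $n^{C\ell^A}\varepsilon\to0$ and $(1-c\delta)^m\le\varepsilon^4$ for any fixed $c,C$.

Take a uniform grid in $\mathcal I$ with mesh between $\varepsilon^2/2$ and $\varepsilon^2$. Let $\mathcal N_r$ consist of the vectors with grid coordinates for which $\lambda_{K+1}\ge\dots\ge\lambda_q$ take at most $r$ values. We use only $r\le r_1=\lfloor n^{0.7}\rfloor$, and then
$$\log|\mathcal N_r|\le p_r:=(r+m)\ell^{A+3}\le n^{3/4}.$$

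Write $P_\lambda$ for probability under $\operatorname{diag}(\lambda)$, and $P_o$ when $\lambda=\lambda^o$. Call $\lambda$ *plausible* if $L(\lambda)\ge L^*/2$. An event $E$ determined by $XX^{\mathrm T}$ has $P_\lambda(E)=\int_EL(\lambda)\,dX$. Therefore
$$P_o(\{\lambda\text{ is plausible}\}\cap E)\le2P_\lambda(E).\tag{2}$$

**Cycle polynomials.** Under $P_\lambda$, the $y_{\alpha j}=x_{\alpha j}/\sqrt{\lambda_j}$ are independent standard normal. For lists $i,\alpha$ of length $k$, with $i_{k+1}=i_1$, define the Wick product
$$W(i,\alpha)=\ :\!\prod_{l=1}^ky_{\alpha_li_l}\,y_{\alpha_li_{l+1}}\!:$$
in which each power of a variable is replaced by the monic Hermite polynomial of that degree. Write $\langle Y\rangle=E_\lambda(Y\mid XX^{\mathrm T})$. Since $\partial_{ij}\varphi_\Sigma=\sum_\alpha\partial^2\varphi_\Sigma/\partial x_{\alpha i}\partial x_{\alpha j}$, the score polynomial satisfies, for distinct indices,
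$$\psi[i]=\langle Y_i\rangle,\qquad Y_i=\frac{1}{2\lambda_{i_1}\cdots\lambda_{i_k}}\sum_{\alpha\in\{1,\dots,n\}^k}W(i,\alpha).\tag{3}$$

**Lemma A.1.** *Let $k$ be polylogarithmic and $Y=\sum_{i,\alpha}c(i,\alpha)W(i,\alpha)$. Suppose $|c(i,\alpha)|\le n^{-k/2}\prod_lb_l(i_l)$, where $\|b_l\|_2\le1$ and $\|b_l\|_\infty\le Cn^{-1/2}$.*

*a) For even $p\le2n^{3/4}$, $\|Y\|_p\le Cpk$.*

*b) For even polylogarithmic $p$, $\|Y\|_p\le\ell^C\{n^{-1/12}+(\sum|c|^2)^{1/4}\}$.*

*c) A joint cumulant of a fixed number $p\ge3$ of such variables, possibly of different lengths, is $O(\ell^Cn^{-1/2})$.*

*Proof.* Represent each factor of $|Y|^p$ by a polygon with $2k$ sides, whose corners carry row and column labels alternately. There are $N=2pk$ sides in all. Wick's formula is a sum over pairings of the sides, with no pair inside one polygon. Glue paired sides, matching row corners and column corners. This gives a graph on a surface, whose faces are the polygons and whose vertices have degree at least two.

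Put $\beta=Cn^{-1/2}$, and give each row corner the weight $n^{-1/2}$. Summing over the label of a vertex of degree $d$ gives at most $\beta^{d-2}$. So a pairing contributes at most $\beta^x$, where $x=\sum(d-2)$ is its *excess*.

We count the pairings with excess $x$ and with $v\le x$ vertices of degree at least three. A polygon whose corners all have degree two is glued side by side to one other polygon. The partner of its first side determines this component.

In the remaining components, suppress the vertices of degree two, leaving $v$ vertices and $h=v+x/2$ edges. Number the vertices, and fix an orientation and a first half-edge at each. The embedded graph is specified by:

- the degrees, in at most $4^h$ ways;
- the matching of half-edges, in at most $(2h)^h$ ways;
- the twists of the edges, in $2^h$ ways;
- the original edge lengths, in at most $\binom Nh$ ways.

For each polygon, record either the partner of its first side or the position and direction of that side in this graph. There are at most $3N$ possibilities per polygon. These data determine both the pairing and the numbering. Hence there are at most $(3N)^p(CN)^{v+x/2}/v!$ pairings, and
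$$E|Y|^p\le(3N)^p\sum_{v\ge0}\frac{(CN)^v}{v!}\sum_{x\ge v}(\beta\sqrt{CN})^x\le2(3N)^p\exp\{(CN)^{3/2}\beta\}.$$
The last exponent is $O(pk^{3/2}\sqrt{p/n})=o(p)$. This proves (a).

For (b), the pairings with $x\ge p/6$ contribute at most $(\ell^Cn^{-1/12})^p$. If $x<p/6$, at most $3x<p/2$ corners lie at vertices of degree three or more. So at least $p/4$ components consist of two polygons glued side by side. The sum over labels factors over components, and each of these contributes at most $\sum|c|^2\le1$ by Cauchy–Schwarz. The same count gives (b).

A cumulant is the sum over connected gluings. For $p\ge3$ these have $x\ge1$, which gives (c). ∎

**Plausible vectors.** Under Condition R, the equation $\rho=1$ has finitely many real solutions, all simple and outside $\mathcal K$. Near each there is a unique solution of $\rho_n=1$, where
$$\rho_n(w)=n^{-1}\sum_{\lambda^o_j\in\mathcal K}(\lambda_j^o)^2/|w-\lambda_j^o|^2 .$$
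Call these $\tau_1<\tau_2<\cdots$, and put $J_t=\bigcup_u(\tau_{2u-1}+t,\tau_{2u}-t)$.

**Lemma A.2.** *With probability tending to one, for all $r\le r_1$, every plausible $\lambda\in\mathcal N_r$ has the following properties, with $D=\ell^C\sqrt{p_r}$.*

*a) For every polynomial $f$ of degree at most $\ell$,*
$$\Big|\sum_jf(\lambda_j)-\sum_jf(\lambda^o_j)\Big|\le C^{\deg f}D\max_{\mathcal I}|f|.$$

*b) Under Condition R, at most $D$ coordinates lie outside $J_{2\delta}$.*

*Proof.* Let $\eta=\ell^{-5}$, and consider $z$ with $\operatorname{Im}z\ge\eta^2$ and $|z|\le\eta^{-2}$. Put $B=XX^{\mathrm T}/n$ and $G_\lambda(z)=n^{-1}E_\lambda\operatorname{tr}(B-z)^{-1}$. The trace is an $\ell^C$-Lipschitz function of the $y_{\alpha j}$.

Suppose $n|G_\lambda(z)-G_o(z)|>\ell^{C}\sqrt{p_r}$ at some such $z$, with $C$ large. Gaussian concentration then gives an event $E$ with $P_\lambda(E)\le e^{-2p_r}$ and $P_o(E^c)\le e^{-2p_r}$. By (2), $\lambda$ is plausible with probability at most $3e^{-2p_r}$. Since $\sum_re^{-p_r}\to0$, we may assume that
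$$|G_\lambda(z)-G_o(z)|\le\ell^C\sqrt{p_r}/n\quad\text{for all these }z.\tag{4}$$

Next we use the argument of Marčenko and Pastur (1967). Let $y_j$ be column $j$ of $(y_{\alpha j})$, let $B_j=B-\lambda_jy_jy_j^{\mathrm T}/n$, and let $\xi_j=y_j^{\mathrm T}(B_j-z)^{-1}y_j/n$. Then
$$n+z\operatorname{tr}(B-z)^{-1}=\sum_j\lambda_j\xi_j/(1+\lambda_j\xi_j).$$
Both $|E\xi_j-G_\lambda|$ and $E|\xi_j-G_\lambda|^2$ are $O(\ell^C/n)$. Both $|1+\lambda_j\xi_j|$ and $|1+\lambda_jG_\lambda|$ are at least $\operatorname{Im}z/|z|$. A second-order expansion shows that $w_\lambda=-1/G_\lambda(z)$ satisfies
$$\zeta_\lambda(w_\lambda)=z+O(\ell^C/n),\qquad\zeta_\lambda(w)=w+\frac1n\sum_j\frac{\lambda_jw}{w-\lambda_j}.\tag{5}$$
Here $\operatorname{Im}w_\lambda\ge\operatorname{Im}z$. Also $|w_\lambda|\le\ell^C$, because $B$ has $n-q$ zero roots.

Put $\rho_\lambda(w)=n^{-1}\sum_j\lambda_j^2/|w-\lambda_j|^2$, so that $\operatorname{Im}\zeta_\lambda(w)=\{1-\rho_\lambda(w)\}\operatorname{Im}w$. Take $w$ with
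$$|w|\le6M,\qquad\operatorname{Im}w\ge\eta,\qquad\rho_o(w)\le1-\eta,\tag{6}$$
and let $z=\zeta_o(w)$. By (5), $\rho_o(w_o)<1$. Cauchy–Schwarz gives
$$|\zeta_o(w)-\zeta_o(w_o)|\ge|w-w_o|\{1-\sqrt{\rho_o(w)\rho_o(w_o)}\}\ge\eta|w-w_o|/2 .$$
So $w_o-w=O(\ell^C/n)$, and by (4), $w_\lambda-w=O(\ell^C\sqrt{p_r}/n)$. Using (5) again,
$$\Delta(w):=\sum_j\Big(\frac1{w-\lambda_j}-\frac1{w-\lambda_j^o}\Big)=\frac n{w^2}\{\zeta_\lambda(w)-\zeta_o(w)\}=O(\ell^C\sqrt{p_r}).$$

By conjugation, this covers the circle $|w|=3M$ except for arcs of length $O(\eta)$, on which $|\Delta|\le Cq$. The function $w^2\Delta(w)$ is holomorphic outside this circle, including at infinity. Since $\eta\log q\to0$, Poisson's inequality for its log modulus gives $|w^2\Delta(w)|\le\ell^C\sqrt{p_r}$ for $|w|\ge6M$. Integrating $f\Delta$ over $|w|=6M$, where $|f|\le C^{\deg f}\max_{\mathcal I}|f|$, proves (a).

For (b), use $\sigma(x)=1/(1+e^{-x})=\frac12+\sum_{l\text{ odd}}(x-\mathrm i\pi l)^{-1}$, summed symmetrically. For each endpoint $\tau$,
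$$\sum_j\Big\{\sigma\Big(\frac{\lambda_j-\tau}\delta\Big)-\sigma\Big(\frac{\lambda^o_j-\tau}\delta\Big)\Big\}=-\delta\sum_{l\text{ odd}}\Delta(\tau+\mathrm i\pi l\delta).$$
At these points $\rho_o\le1-c\delta^2$. So each point or its conjugate satisfies (6), unless its modulus exceeds $6M$. The sum is therefore $O(\ell^C\sqrt{p_r})$.

The function $1+\sum_h(-1)^h\sigma\{(x-\tau_h)/\delta\}$ is positive. It exceeds $1/10$ outside $J_{2\delta}$ and is $O(e^{-c/\delta})$ on $\mathcal K$. Its sum over the population roots is $O(1)$, and (b) follows. ∎

Call $\lambda\in\mathcal I^q$ *close* if it satisfies (a) with $D=n^{0.4}$. This is a nonrandom property. For close $\lambda$, Jackson's approximation theorem with degree $\lfloor c\ell\rfloor$, $c$ small, gives
$$\Big|\frac1n\sum_j\{f(\lambda_j)-f(\lambda^o_j)\}\Big|\le C\ell^{-k}\|f\|_{C^k(\mathcal I)},\qquad k=1,3.\tag{7}$$
Under Condition R, let $\mathcal K'$ be a fixed neighbourhood of $\mathcal K$. Choose a real polynomial with modulus at most $1/2$ on $\mathcal K$ and at least $1$ on $\mathcal I\setminus\mathcal K'$. Applying (a) to its power $2\lfloor c\ell\rfloor$ gives
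$$\#\{j:\lambda_j\notin\mathcal K'\}\le n^{1-c'}.\tag{8}$$

**Merging coordinates.**

**Lemma A.3.** *Let $J$ be a bounded open interval. From any $\lambda$ there is an absolutely continuous path with these properties.*

- *Only coordinates $\lambda_j\in J$ with $j>K$ move, and they stay in $\overline J$.*
- *Weak order and ties among the last $q-K$ coordinates are preserved, as are the power sums of degree at most $m$.*
- *The $l_1$ length is at most $q^2|J|$.*
- *At the end, the last $q-K$ coordinates take at most $m$ values in $J$.*

*Suppose that at each point of the path there is a polynomial $f$ of degree less than $m$ with $|\partial F/\partial\lambda_j-f(\lambda_j)|\le\varepsilon'$ for all moving coordinates. Then $F$ changes by at most $\varepsilon'q^2|J|$.*

*Proof.* Suppose there are $m+1$ distinct values $t_0,\dots,t_m$ in $J$, with multiplicities $n_0,\dots,n_m$. Move them according to
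$$\dot t_l=\Big\{n_l\prod_{h\ne l}(t_l-t_h)\Big\}^{-1}.$$
Then $\sum_ln_l\dot t_lf(t_l)$ is a divided difference of order $m$, and it vanishes if $\deg f<m$. Each value moves monotonically, with speed bounded below. So in finite time one of them meets another value or an endpoint. Repeat, at most $q$ times. The last assertion follows from the same vanishing sum. ∎

**The geometry of $\Omega$.** Assume Condition R until the end of Lemma A.6. Since $\rho(x+\mathrm iy)$ decreases strictly in $|y|$, the set $\Omega$ has finitely many components $\Omega_u$. Each is a union of vertical segments centred on a real interval, and their closures are disjoint. Also $\rho=1$ on $\partial\Omega$ and $\rho<1$ outside $\overline\Omega$.

By Runge's theorem, there is a real polynomial $P_u$ with $|P_u|<1$ on $\mathcal I$ and on every $\overline\Omega_v$, $v\ne u$, but with
$$\gamma_u:=\max_{\overline\Omega_u}|P_u|>1 .$$
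Indeed, approximate $0$ on those sets and $2$ at a nonreal conjugate pair in $\Omega_u$. Surround each $\overline\Omega_v$ by a curve $\Gamma_v$ outside $\overline\Omega$, near enough that $|P_u|<1$ on $\Gamma_v$ for all $u\ne v$.

Put $\rho(w,t)=\nu\int x^2\{(w-x)(t-x)\}^{-1}dH(x)$, so that $|\rho(w,t)|^2\le\rho(w)\rho(t)$. This inequality is strict when $w,t$ lie on the boundaries of different components. For then $H$ is not a point mass, and $(\bar t-x)/(w-x)$ is not constant on its support.

We can therefore choose compact simple polygons $\Omega'_u\subset\Omega_u$, whose interiors cover $\mathcal K\cup\mathcal C$, so large that
$$|\rho(w,t)|<1\quad\text{for }t\in\partial\Omega'_v\text{ and }w\in\bigcup_{u\ne v}\partial\Omega'_u\cup\bigcup_u\Gamma_u.\tag{9}$$
Let $\Omega'$ be their union, and let $\mathcal K'$ be a compact real neighbourhood of $\mathcal K$ in its interior. By the maximum principle, $\gamma'_u:=\max(1,\max_{\Omega'_u}|P_u|)<\gamma_u$. Fix $\kappa=\lceil C_0\ell\rceil$ so that $(\gamma_u/\gamma'_u)^\kappa\ge n^3$ for all $u$.

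Let $R(w)=c_0\min_h|w-\tau_h|$, with $c_0$ small. For every close $\lambda$ and every $w\in\Omega'\cup\overline{J_\delta}$, there are probabilities $\pi_j\le C/n$ on the indices $j>K$ such that
$$n\sum_j\pi_j^2|t-\lambda_j|^2/\lambda_j^2\le1-R(w)\qquad\text{for }|t-w|\le R(w).\tag{10}$$

To see this, take $\pi_j\propto f(\lambda_j)$ with $0\le f(x)\le x^2/|w-x|^2$. At $t=w$ the left side is at most the reciprocal of $n^{-1}\sum_{j>K}f(\lambda_j)$. There are two cases.

- For $w$ in a fixed compact subset of $\Omega$, take $f(x)=x^2/(|w-x|^2+c)$ with $c$ small. The average exceeds $1+c'$, by compactness and (7).
- For real $w$ near $\tau_h$, take $f(x)=\chi(x)x^2/(w-x)^2$. Here $\chi$ is a fixed smooth cutoff, equal to one on $\mathcal K$ and zero near the endpoints. By (7), the average is at least $\rho_n(w)-C\ell^{-3}\ge1+c|w-\tau_h|$.

Moving $t$ changes the left side by $O(|t-w|)$, so (10) follows.

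Write $B_a(\theta)=\{t:|t-w_a|\le\theta R(w_a)\}$. Choose centres $w_a\in\Omega'\cup\overline{J_\delta}$ so that the discs $B_a(1/100)$ cover this set. A bounded number, called *inner* discs, are centred in $\Omega'$ and cover it. There are $O(\log\ell)$ discs in all. None of these geometric choices depends on $A$ or $K$.

**Local approximation of the score.** Put $F_0=L$. For $1\le s\le K$, let $F_s$ be the left side of (1) for $F=L$ and $i=(1,\dots,s)$. With the first $K$ coordinates fixed, $F_s$ is an orthogonally invariant function of the remaining block of $\Sigma$. So Lemma 2.2 gives a polynomial $\psi^s$ for $F_s/L(\lambda)$. All indices are *allowed* when $s=0$, and indices $j>K$ when $s\ge1$.

**Lemma A.4.** *Let $\lambda$ be close. Outside an event determined by $XX^{\mathrm T}$, of $P_\lambda$-probability at most $\exp(-2n^{3/4})$, there are polynomials $\Psi^s_a$ of degree less than $m$ such that, for all $s,a,b$:*

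*a) $|\Psi^s_a|\le n^{2+2s}$ on $B_a(1/2)$;*

*b) $|\Psi^s_a-\Psi^s_b|\le\varepsilon^2$ on $B_a(1/2)\cap B_b(1/2)$;*

*c) for each set $V$ of at most $\ell^A$ allowed indices, some polynomial $\Psi^s_{a,V}$ is within $\varepsilon^2$ of $\Psi^s_a$ on $B_a(1/2)$ and is congruent to $\psi^s$ modulo $\prod_{j\in V}(t-\lambda_j)$.*

*Proof.* For each disc, draw a list $S_a$ of $m$ indices independently from its probabilities in (10). Condition on all the indices drawn being distinct, an event of probability at least $1/2$. Let $\psi^s_V$ be the Hermite interpolant of $\psi^s$ at the nodes indexed by $V$. Averaging over the draws only, define
$$\Psi^s_a=\operatorname{ave}\psi^s_{S_a},\qquad\Psi^s_{a,V}=\operatorname{ave}\psi^s_{S_a\cup V}.$$

Add the nodes one at a time, starting with $S_a$. By Newton's formula, the $k$th node adds $\psi^s[i]\prod_{l<k}(t-\lambda_{i_l})$.

Take $s=0$ and $t\in B_a(1)$. By (3), the averaged increment is $\langle Y\rangle$, where $Y$ is a multiple of a variable covered by Lemma A.1. The conditioning on distinctness costs at most a factor $2$ in the coefficients. A random node before the last has weight vector
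$$b(j)=\sqrt n\,\pi_j|t-\lambda_j|/\lambda_j,\qquad\|b\|_2\le1-c\delta,\quad\|b\|_\infty\le Cn^{-1/2}.$$
For the last node, and for nodes from $V$, the weight is at most $Cn$ times the constant vector with entries $n^{-1/2}$.

Take an even $p\in[n^{3/4},2n^{3/4}]$. Conditional expectation contracts $L^p$, so Lemma A.1(a) gives
$$\|\Psi^0_a(t)\|_p\le Cpm^2n,\qquad\|\Psi^0_{a,V}(t)-\Psi^0_a(t)\|_p\le n^{C\ell^A}(1-c\delta)^m.$$
On $B_a(1)\cap B_b(1)$, the second bound also holds for the difference between $\operatorname{ave}\psi^0_{S_a\cup S_b}$ and either of $\Psi^0_a,\Psi^0_b$.

For $s\ge1$, we have $\psi^s[i]=\langle Y_{(1,\dots,s)}Y_i\rangle$. The two factors are independent under $P_\lambda$. So all the bounds are multiplied by $\|Y_{(1,\dots,s)}\|_p\le Cps(Cn)^s\le n^{2s}$.

The mean value inequality converts these into bounds for suprema on the half-size discs, at a cost $C\delta^{-2}$. Each supremum exceeds $e^3$ times its $L^p$ norm with probability at most $e^{-3p}$. There are fewer than $e^p$ choices of $s,a,b,V$. ∎

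**Reduction to a small set.**

**Lemma A.5.** *With probability tending to one, the following holds. Arrange any maximizer $\widehat\lambda$ so that its first $K$ coordinates are distinct, if this is possible, and the rest are nonincreasing. Then there is a plausible close $\widetilde\lambda\in\mathcal N_r$, with $r\le\ell^C$, such that*
$$|\widetilde\lambda_s-\widehat\lambda_s|\le\varepsilon^2,\qquad|F_s(\widetilde\lambda)|\le\varepsilon L^*\qquad(1\le s\le K),$$
*and the conclusions of Lemma A.4 hold at $\widetilde\lambda$. Moreover, $\widehat\lambda$ has at most $\ell^C$ coordinates outside $J_\delta$, and it satisfies Lemma A.2(a) with $D=\ell^C$.*

*Proof.* Work on the event of Lemma A.2. By (2) and a union bound, we may also assume that the conclusions of Lemma A.4 hold at every plausible point of $\mathcal N_{r_1}$. At $\widehat\lambda$ we have $F_0=L^*$. Also $F_s=0$ for $s\ge1$, since $F_s$ is a divided difference at distinct zeros.

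*First stage.* Cut $\mathcal I$ into $O(n^{2/3})$ intervals of length at most $n^{-2/3}$, with the endpoints of $J_\delta$ among the cuts. Apply Lemma A.3 in each. Approximate the partial derivatives of $F_s$ by the interpolant on $m$ of the moving indices. By Newton's formula and Lemmas 2.1 and 2.2, the error is at most
$$n^{0.6(m+1+K)}n^{-2m/3}L^*\le\varepsilon^3L^*.$$
So every $F_s$ changes by at most $\varepsilon^2L^*$, and at most $r_1$ values remain.

*Second stage.* Cut $J_\delta$ into $O(\log\ell)$ intervals, each inside some $B_a(1/100)$, and apply Lemma A.3 in each. Let $\lambda'$ be a point of the path with $L(\lambda')\ge3L^*/4$, and let $\lambda$ be its rounding to the grid. By Lemma 2.1, $\lambda$ is a plausible point of $\mathcal N_{r_1}$.

Apply Lemma A.4(c) at $\lambda$ with $V=\{j\}$. Control the rounding by Lemma 2.1 and by Cauchy's estimate for $\Psi_a^s$. For each moving coordinate this gives
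$$|\partial F_s(\lambda')/\partial\lambda_j-L(\lambda)\Psi^s_a(\lambda'_j)|\le n^{C\ell^A}\varepsilon^2L^*.$$
By Lemma A.3, every $F_s$ changes by $o(\varepsilon)L^*$ as long as $L\ge3L^*/4$. In particular $L$ never falls to that level. Let $\widetilde\lambda$ be the rounded endpoint.

Suppose the last $q-K$ coordinates of $\widetilde\lambda$ take $r$ values, and that $b$ coordinates lie outside $J_{2\delta}$. The construction gives $r\le\ell m+b$, while Lemma A.2(b) gives $b\le\ell^C\sqrt{r+m}$. Hence $r$ and $b$ are polylogarithmic.

Coordinates of $\widehat\lambda$ outside $J_\delta$ never enter it along the path, so there are at most $b$ of them. The first $m$ power sums change only in the rounding. Thus Lemma A.2(a) passes from $\widetilde\lambda$ to $\widehat\lambda$. ∎

**An unbiased statistic.** Let $(n)_k=n(n-1)\cdots(n-k+1)$. Define $U(g)$, linear in the polynomial $g$, by $U(1)=q$ and
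$$U(t^h)=\frac1{(n)_h}\sum_{\alpha\text{ distinct}}\operatorname{tr}\prod_{l=1}^hx_{\alpha_l}x_{\alpha_l}^{\mathrm T}.$$
This is a function of $XX^{\mathrm T}$. Write each $x_\alpha x_\alpha^{\mathrm T}$ as $\operatorname{diag}(\lambda)$ plus a centred term, and expand. By cyclic symmetry, the terms with $k$ centred factors carry $h/k$ times the complete symmetric polynomial of degree $h-k$ in $\lambda_{i_1},\dots,\lambda_{i_k}$. For $g=t^h$ this equals $g'[i]/k$. So, for every $\lambda$,
$$U(g)=\sum_jg(\lambda_j)+\sum_{k=1}^{\deg g}\frac1{k(n)_k}\sum_{\alpha\text{ distinct}}\sum_ig'[i]\,\lambda_{i_1}\cdots\lambda_{i_k}W(i,\alpha).\tag{11}$$

Let $\sum^*$ run over distinct indices with all $\lambda_{i_l}\in\mathcal K'$. With $\psi$ the score polynomial, put
$$T_\lambda(g)=\sum_{k=1}^{\deg g}\frac2{k(n)_k}\sum_i{}^*\,g'[i]\,\psi[i]\,\lambda_{i_1}^2\cdots\lambda_{i_k}^2 .$$

**Lemma A.6.** *Let $g=P_u^\kappa$ and $\gamma=\gamma_u$.*

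*a) There is $c>0$ such that, for every close $\lambda$ and even polylogarithmic $p$,*
$$P_\lambda\{|U(g)-T_\lambda(g)|>n^{-c}\gamma^\kappa\}\le e^{-2p}.$$

*b) For every $c>0$, $P_o\{|U(g)|\le n^{-c}\gamma^\kappa\}\to0$.*

*Proof.* Note that $\deg g=O(\ell)$, that $n^k/(n)_k\le2$, and that $|\sum_jg(\lambda_j)|\le q\le n^{-2}\gamma^\kappa$.

Given $\theta>0$, take a fixed contour around $\overline\Omega\cup\mathcal I$, so near this set that $|g'|\le n^\theta\gamma^\kappa$ on it. By (7), $\rho_\lambda\le1$ on the contour. Substitute
$$g'[i]=\frac1{2\pi\mathrm i}\oint\frac{g'(w)\,dw}{\prod_l(w-\lambda_{i_l})}\tag{12}$$
in (11). For each $w$ and $k$, Lemma A.1 applies with $b_l(j)=n^{-1/2}\lambda_j/|w-\lambda_j|$.

(a) Change the summation in (11) to all $\alpha$ and to $\sum_i^*$. By (3), the conditional expectation of the new sum is $T_\lambda(g)$. The difference between the two sums involves only terms with a repeated row, a repeated column, or a node outside $\mathcal K'$. By (8), its normalized coefficients satisfy
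$$\sum|c|^2\le Ck^2/n+Ckn^{-c'}.$$
By Lemma A.1(b), the difference has $L^p$ norm at most $\ell^Cn^\theta(n^{-1/12}+n^{-c'/4})\gamma^\kappa$. Choose $\theta$ small, use $\langle U(g)\rangle=U(g)$, and apply Markov's inequality.

(b) Take $\lambda=\lambda^o$, and let $\sigma^2$ be the variance of $U(g)$. The terms of (11) with distinct $i$ are orthogonal to the others. For $k\ge2$ each such monomial occurs $2k$ times, and for $k=1$ each $W(i,\alpha)$ has variance $2$. So, for every $k$,
$$\sigma^2\ge\frac2{kn^k}\sum_{i\text{ distinct}}g'[i]^2\,\lambda_{i_1}^2\cdots\lambda_{i_k}^2.\tag{13}$$

Fix a nonreal $w\in\Omega$. Draw $\deg g$ indices with probabilities $\pi_j\propto\lambda_j^2/|w-\lambda_j|^2$, conditioned to be distinct, and average Newton's formula
$$g'(w)=\sum_kg'[i_1,\dots,i_k]\prod_{l<k}(w-\lambda_{i_l}).$$
We have $n\sum_j\pi_j^2|w-\lambda_j|^2/\lambda_j^2=1/\rho_o(w)$. Cauchy–Schwarz and (13) therefore give
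$$|g'(w)|\le C_w\sigma\sum_k\sqrt k\,\rho_o(w)^{-k/2}\le C'_w\sigma .$$
We may take $P_u'(w)\ne0$ and $|P_u(w)|$ arbitrarily near $\gamma$. Hence $\sigma\ge n^{-o(1)}\gamma^\kappa$.

By Lemma A.1(c), with $\theta$ arbitrarily small, the cumulant of each fixed order $p\ge3$ is at most $n^{-1/2+o(1)}\gamma^{\kappa p}$ in modulus. The mean is $o(\sigma)$. So $U(g)/\sigma\to N(0,1)$ by the method of moments, and (b) follows. ∎

### Proofs for section 3

*Proof of Theorem 3.1.* By Lemma A.5 with $K=0$, only polylogarithmically many coordinates lie outside $J_\delta$. It therefore suffices to show that each of the following has probability tending to zero, for suitable $C_1$ and $A$:

- some inner disc $B_a(1/100)$ contains $K=\lceil C_1\ell\rceil$ distinct values of a maximizer;
- some disc $B_a(1/100)$ contains $K=\lfloor\ell^A\rfloor$ distinct values of a maximizer.

In either case, place these values first and take $\lambda=\widetilde\lambda$ from Lemma A.5. Let $\Omega_u$ be the component associated with the disc, and let $g=P_u^\kappa$. The vector $\lambda$ lies in a fixed set whose log cardinality is polylogarithmic. By (2) and Lemma A.6(a), outside an event of vanishing probability,
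$$|U(g)-T_\lambda(g)|\le n^{-c}\gamma_u^\kappa.\tag{14}$$
We bound $T_\lambda(g)$, omitting the superscript $s=0$.

*The score is negligible on $\Omega'_u$.* Let $V=\{1,\dots,K\}$. The Newton coefficients of $\psi_V$ are at most $2\varepsilon$ in modulus, so $|\psi_V|\le C^K\varepsilon$ on $B_a(1/2)$. The polynomial $\Psi_{a,V}-\psi_V$ has $K$ zeros in $B_a(1/50)$, counted with multiplicity, and is at most $2n^2$ on $B_a(1/2)$. Divide out these zeros and use the maximum principle. This bounds it by $2n^24^{-K}$ on $B_a(1/10)$. Hence $|\Psi_a|\le2n^2e^{-K}$ there.

Suppose $|\Psi_a|\le2n^2e^{-y}$ on $B_a(1/10)$ for some $0\le y\le K$, and that $B_b(1/100)$ meets $B_a(1/100)$. Since $R$ is $c_0$-Lipschitz, $B_b(1/100)\subset B_a(1/10)$. So $|\Psi_b|\le3n^2e^{-y}$ on $B_b(1/100)$, by Lemma A.4(b). The three circles theorem gives
$$|\Psi_b|\le2n^2e^{-\vartheta y}\quad\text{on }B_b(1/10),\qquad\vartheta=\log5/\log50 .$$

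Every inner disc of $\Omega'_u$ is reached in $O(1)$ such steps in the first case, and in $O(\log\ell)$ steps in the second. The constants here do not depend on $A$ or $C_1$. So, for any prescribed $C_2$, we can choose $C_1$ and $A$ such that
$$|\Psi_b|\le n^{-C_2}\quad\text{on }B_b(1/10),\text{ for all inner discs of }\Omega'_u.\tag{15}$$

*A contour formula.* Cut $\Omega'$ into boundedly many pieces by horizontal and vertical lines at distance at least $n^{-2}$ from every $\lambda_j$. Make each piece so small that it lies in $B_b(1/10)$ for an inner disc of its own component. Set $\Psi=\Psi_b$ on that piece.

Let $i$ be a list occurring in $T_\lambda(g)$, and put $\omega(t)=\prod_l(t-\lambda_{i_l})$. Then $\psi[i]$ is the sum of the residues of $\psi/\omega$. In each piece, replace $\psi$ by the interpolant in Lemma A.4(c), which leaves the residues unchanged. In the integral around the piece, replace that interpolant by $\Psi_b$. This costs $O(\varepsilon^2n^{2k})$. By Lemma A.4(b), the integrals over shared edges cancel with the same error. Thus
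$$\psi[i]=\frac1{2\pi\mathrm i}\int_{\partial\Omega'}\frac{\Psi(t)}{\omega(t)}\,dt+O(\varepsilon).$$

Use (12) on the contour $\Gamma=\partial\Omega'_u\cup\bigcup_{v\ne u}\Gamma_v$. It surrounds $\mathcal K'$, and $|g'|\le C\kappa(\gamma'_u)^\kappa$ on it. We obtain
$$T_\lambda(g)=\sum_k\frac{2n^k}{k(n)_k}\frac1{(2\pi\mathrm i)^2}\int_\Gamma\int_{\partial\Omega'}g'(w)\Psi(t)\,k!\,e_k(\xi)\,dt\,dw+o(1).$$
Here $e_k$ is the elementary symmetric polynomial in the numbers
$$\xi_j=\frac{\lambda_j^2}{n(w-\lambda_j)(t-\lambda_j)},\qquad\lambda_j\in\mathcal K',$$
each of which is $O(1/n)$.

*Bounding the integral.* For $t\in\partial\Omega'_u$, use $|k!e_k|\le C^k$, $k=O(\ell)$ and (15). This part is at most $n^{C-C_2}$, where $C$ depends only on the geometric choices. Choose $C_2>C$.

For $t\in\partial\Omega'_v$ with $v\ne u$, (7) and (8) give $\sum_j\xi_j\to\rho(w,t)$ uniformly. So $|\sum_j\xi_j|\le1$ by (9). Apply Cauchy's estimate to $\prod_j(1+z\xi_j)$ on $|z|=k$, using $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. This gives
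$$|k!\,e_k(\xi)|\le k!\,k^{-k}\exp(k+Ck^2/n)\le C\sqrt k .$$
Since $|\Psi|\le n^2$, this part is at most $\ell^Cn^2(\gamma'_u)^\kappa\le\ell^Cn^{-1}\gamma_u^\kappa$.

Together with (14), these bounds give $|U(P_u^\kappa)|\le n^{-c}\gamma_u^\kappa$ for some fixed $c>0$. By Lemma A.6(b), the probability that this holds for any of the finitely many $u$ tends to zero. ∎

*Proof of Theorem 3.2.* Take $K=0$. The first stage in the proof of Lemma A.5 does not need Condition R, once the extra cuts are omitted. Neither does Lemma A.2(a). Rounding after that stage gives a plausible point of $\mathcal N_{r_1}$ with the same first $m$ power sums as $\widehat\lambda$, up to the rounding. So $\widehat\lambda$ is close with probability tending to one.

The average in (a) is the Wasserstein-1 distance between the two empirical distributions. Hence (a) follows from (7) with $k=1$ and Kantorovich duality. Part (b) is (8), and (c) is the last assertion of Lemma A.5. ∎

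*Proof of Corollary 3.1.* (a) By Theorem 3.2(a), at least $q/2$ indices satisfy $|\widehat\lambda_j-\lambda^o_j|\le C/\log q$. All but boundedly many of them have $\widehat\lambda_j\in\mathcal C$. By the spacing assumption, one value of $\widehat\lambda$ accounts for $O(q/\log q)$ such indices. This gives the lower bound, and Theorem 3.1(b) gives the upper bound.

(b) Apply Theorem 3.2(c) to $\prod_{\theta\in\mathcal K}(t-\theta)^2$. This gives $\sum_j\operatorname{dist}(\widehat\lambda_j,\mathcal K)^2\le\ell^C$. Next apply it to a polynomial that is one at a given $\theta\in\mathcal K$, zero at the other points, and has zero derivative on $\mathcal K$. It follows that the number of $\widehat\lambda_j$ nearest to $\theta$ differs from its population multiplicity by at most $\ell^C$. So rounding $\widehat\lambda$ to $\mathcal K$ gives an ordered vector that differs from $\lambda^o$ in at most $\ell^C$ places. ∎
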